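\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tf}{\tilde f}
\newcommand{\tG}{\tilde G}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Projection-Free Online Learning\\ with Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with adversarial time-varying constraints, where the learner may solve one linear optimization problem over the domain per round. Wang, Wan and Zhang proved that their algorithm OFW-TVC has $\cO(T^{3/4})$ regret and $\cO(T^{3/4}\log T)$ cumulative constraint violation (CCV). We give a short, self-contained proof of this theorem, for the same algorithm and parameters. It uses one potential, which adds the optimality gap of the comparator to a weighted optimality gap of the learner. Two elementary inequalities show that the potential telescopes. The proof needs no inductive bound on the optimization error, no stability estimate for consecutive leaders and no computer-found certificate. The same lemma gives their $\cO(T^{2/3})$ regret and $\cO(T^{5/6})$ CCV for strongly convex losses. With a quartic Lyapunov function, it improves the latter to $\cO(T^{3/4})$.
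\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ of a convex set $\K\subseteq\mathbb R^d$ and only then sees a convex loss $f_t$ \citep{Hazan16}. After $T$ rounds, it is compared with a fixed point $u$ through
\[
\Reg_T(u)=\sum_{t=1}^T \bigl[f_t(x_t)-f_t(u)\bigr].
\]
In constrained OCO (COCO), each loss arrives together with a convex constraint $g_t(x)\le 0$. The comparator must satisfy all of these constraints. The learner may break them, but is charged the cumulative constraint violation (CCV)
\[
Q_T=\sum_{t=1}^T g_t^+(x_t),\qquad g_t^+=\max\{0,g_t\}.
\]

On many domains, minimizing a linear function is much cheaper than projecting. \citet{WWZ25} showed that one linear minimization per round suffices for $\cO(T^{3/4})$ regret and $\cO(T^{3/4}\log T)$ CCV. Their algorithm runs online Frank--Wolfe (OFW) on a surrogate loss and restarts whenever its estimate of the gradient norm doubles.

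Most of their proof bounds the regret of OFW between two restarts. It compares the learner with the \emph{leader}, the exact minimizer of the regularized cumulative loss $F_t$. A tuned induction shows that the learner nearly minimizes $F_t$ in every round. A stability estimate shows that the leader moves slowly, and the be-the-leader lemma bounds the leader's regret.

In this paper, we replace these three steps by one telescoping sum. With $E_t(x)=F_t(x)-\min_\K F_t$, the potential is
\begin{equation}\label{eq:potential}
P_t=E_t(u)+w_tE_t(x_{t+1}).
\end{equation}
Let $r_t$ be the distance from the learner to the leader. The new loss raises the sum of regret and potential by at most a multiple of $r_t$. The Frank--Wolfe step lowers it by a multiple of $r_t^2$, up to a small error. A concave quadratic in $r_t$ is bounded above, so we never have to prove that $r_t$ is small.

\paragraph{Contributions.}
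\begin{itemize}
\item For general convex losses, we reprove the main theorem of \citet[Theorem~1]{WWZ25} with explicit constants. The whole proof consists of Appendices~\ref{app:thm1} and~\ref{app:lemmas}, and it invokes no outside result.
\item For strongly convex losses, the same lemma reproves their Theorem~2. It also lowers the CCV from $\cO(T^{5/6})$ to $\cO(T^{3/4})$ at the same regret rate, which answers the question in their conclusion.
\end{itemize}

\section{Related Work}

We review earlier work with attention to how the bounds are proved. Table~\ref{tab:comparison} lists the closest arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{llp{6.6cm}}
\toprule
\textbf{Analysis} & \textbf{Algorithm} & \textbf{Proof of the underlying regret bound}\\
\midrule
\citet{WWZ25} & OFW-TVC & Induction on the error, stability, be-the-leader\\
\citet{WGKT26a} & Retuned OFW & Potential with a sum-of-squares certificate\\
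\citet{Agg26} & Blocked gradient descent & Inner-loop count, distance potential, interleaving of two copies\\
This work & OFW-TVC & Potential with two elementary inequalities\\
\bottomrule
\end{tabular}
\caption{Proofs of $\cO(T^{3/4})$ regret with one linear optimization per round. The two middle rows do not treat time-varying constraints.}
\label{tab:comparison}
\end{table}

\subsection{Projection-Free Online Convex Optimization}

\citet{HK12} introduced OFW and proved its $\cO(T^{3/4})$ regret bound. The inductive analysis adapted by \citet{WWZ25} is that of \citet[Chapter~7]{Hazan16}. For strongly convex losses, \citet{GK21} and \citet{WZ21} obtained $\cO(T^{2/3})$ regret. For general convex losses and one oracle call per round, the rate $T^{3/4}$ is now known to be optimal in high dimension \citep{Agg26,Sinha26,WGKT26b}. \citet{Agg26} also gives an elementary upper bound for a different, blocked algorithm.

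The closest work is \citet{WGKT26a}, to whom the potential approach to OFW is due. They search by semidefinite programming over a two-parameter family of potentials (their equation~(7)). For a constant weight, \eqref{eq:potential} corresponds to a member of that family. The member they select measures the learner's error by its squared distance to the leader. Its one-step inequality is a technical sum-of-squares verification for their optimized step sizes, which differ from those of OFW-TVC. \citet{WGKT26b} adapt that proof to several oracle calls per round.

We measure the error by the function value instead. This makes the one-step inequality immediate, and the weights $w_t$ let it handle decreasing step sizes. We do not aim for their optimized constant.

\subsection{Constrained Online Convex Optimization}

Building on the drift-plus-penalty method \citep{Neely10}, \citet{SV24} reduced COCO to OCO by means of a Lyapunov function. With projections, they obtained $\cO(\sqrt T)$ regret and $\cO(\sqrt T\log T)$ CCV. Their reduction is Lemma~\ref{lem:reduction} below.

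Without projections, \citet{GK24} obtained $\tilde\cO(T^{3/4})$ regret and $\cO(T^{7/8})$ CCV, and \citet{WWZ25} improved both bounds. Independently, \citet{Sarkar26} used an adaptive learning rate in place of restarts, at the price of extra logarithmic factors. The algorithms in this paper are those of \citet{WWZ25}, and we follow them in summing over restarts and in separating regret from CCV. What is new is the proof of the regret bound for OFW (Lemma~\ref{lem:potential}) and its use in Theorem~\ref{thm:sc}.

\section{Preliminaries}

All norms are Euclidean, and the adversary may be adaptive.

\begin{assumption}\label{as:domain}
The set $\K$ is convex and compact, with diameter at most $D$.
\end{assumption}

\begin{assumption}\label{as:lip}
Every $f_t$ and $g_t$ is convex and $G$-Lipschitz on $\K$. As usual, $\nabla f_t$ and $\nabla g_t^+$ denote subgradients of norm at most $G$.
\end{assumption}

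\begin{definition}
A point $u\in\K$ is \emph{feasible} if $g_t(u)\le0$ for all $t\le T$.
\end{definition}

\begin{definition}
A \emph{Lyapunov function} is a differentiable, convex, non-decreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$.
\end{definition}

\begin{definition}
A function $f$ is \emph{$\alpha$-strongly convex} if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2$ for all $x,y\in\K$.
\end{definition}

Regret is measured against feasible points. \citet{WWZ25} assume this in the proof of their Lemma~3, and it is necessary: for $\K=[-1,1]$, $f_t(x)=-x$ and $g_t(x)=x$, every learner has $\Reg_T(1)+Q_T\ge T$. They also assume that $\K$ contains a ball, which we do not need.

\section{Main Results}

We recall the two full-information algorithms of \citet{WWZ25} and state their guarantees. The proofs are in the appendix.

Fix $\beta,\gamma>0$ and a Lyapunov function $\Phi$, and let $Q_0=0$. After playing $x_t$, both algorithms compute $Q_t=Q_{t-1}+g_t^+(x_t)$ and
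\begin{equation}\label{eq:surrogate}
\tf_t(x)=\gamma\beta f_t(x)+\beta\Phi'(\beta Q_t)\,g_t^+(x),
\qquad
L_t=\beta G\bigl(\gamma+\Phi'(\beta Q_t)\bigr).
\end{equation}
The surrogate loss $\tf_t$ is convex, $\|\nabla\tf_t(x_t)\|\le L_t$, and $L_t$ is non-decreasing in $t$.

\paragraph{General Convex Losses.}
Algorithm~\ref{alg:ofw} keeps an estimate $\tG_k\ge L_t$ and restarts OFW when the estimate changes. In \citet{WWZ25}, the step size is printed as $2(t-s_k+1)^{-1/2}$. This exceeds $1$ in the first three rounds after a restart and could move the learner out of $\K$. We read it with the cap at $1$ used by \citet{Hazan16}, which their analysis also requires.

\begin{algorithm}[t]
\caption{OFW-TVC \citep{WWZ25}}\label{alg:ofw}
\begin{algorithmic}[1]
\State Take any $x_1\in\K$, and let $k=s_1=\tG_1=1$
\For{$t=1,\dots,T$}
\State Play $x_t$, observe $f_t$ and $g_t$, and form $\tf_t$ and $L_t$ by \eqref{eq:surrogate}
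\While{$\tG_k<L_t$}
\State $\tG_{k+1}\gets2\tG_k$, \ $s_{k+1}\gets t$, \ $k\gets k+1$
\EndWhile
\State $F_t(x)=\eta_k\sum_{\tau=s_k}^t\langle\nabla\tf_\tau(x_\tau),x\rangle+\|x-x_{s_k}\|^2$, where $\eta_k=D/(2\tG_kT^{3/4})$
\State $v_t\in\argmin_{v\in\K}\langle\nabla F_t(x_t),v\rangle$
\State $x_{t+1}=x_t+\sigma_t(v_t-x_t)$, where $\sigma_t=\min\{1,\,2(t-s_k+1)^{-1/2}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\beta=(64GD)^{-1}$, $\gamma=1$ and $\Phi(z)=\exp\bigl(z/(2T^{3/4})\bigr)-1$. Under Assumptions~\ref{as:domain} and~\ref{as:lip}, if $u$ is any feasible point, Algorithm~\ref{alg:ofw} satisfies
\[
\Reg_T(u)\le128\,GD(3D+1)\,T^{3/4},
\qquad
Q_T\le128\,GD\,T^{3/4}\ln\bigl((8D+3)T\bigr).
\]
\end{theorem}

\noindent\textbf{Remark.}
These are the $\cO(T^{3/4})$ and $\cO(T^{3/4}\log T)$ bounds of \citet[Theorem~1]{WWZ25}. The terms $3D$ and $8D$ cover runs in which the initial estimate $\tG_1=1$ is never doubled. The explicit constants in their appendix presuppose at least one doubling. In that case the term $6D$ disappears from \eqref{eq:final} below, and our constants are no larger than theirs.

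\paragraph{Strongly Convex Losses.}
For $\alpha$-strongly convex losses, their algorithm SCOFW-TVC runs the method of \citet{WZ21} on the surrogate, without restarts. With $\mu=\gamma\beta\alpha/2$, it sets
\begin{equation}\label{eq:scF}
F_t(x)=\sum_{\tau=1}^t\Bigl[\langle\nabla\tf_\tau(x_\tau),x\rangle+\mu\|x-x_\tau\|^2\Bigr]
\end{equation}
and computes $v_t\in\argmin_{v\in\K}\langle\nabla F_t(x_t),v\rangle$. The next decision $x_{t+1}$ minimizes $F_t$ on the segment $[x_t,v_t]$.

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:domain} and~\ref{as:lip} hold, let every $f_t$ be $\alpha$-strongly convex, and let $u$ be feasible. Run SCOFW-TVC with $\gamma=G/(G+\alpha D)$ and $\beta=c/(GDT^{2/3})$.
\begin{enumerate}
\item[(i)] If $\Phi(z)=z^2+z$ and $c>0$ is any constant, then
$\Reg_T(u)\le\cO(T^{2/3})$ and $Q_T=\cO(T^{5/6})$.
\item[(ii)] If $\Phi(z)=z^4$ and $c=1/(54\rho^{1/3})$, where $\rho=2G/(\gamma\alpha D)$, then
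$\Reg_T(u)\le\cO(T^{2/3})$ and $Q_T=\cO(T^{3/4})$.
\end{enumerate}
The hidden constants depend only on $G$, $D$, $\alpha$ and $c$.
\end{theorem}

\noindent\textbf{Remark.}
Part~(i) with $c=1$ is Theorem~2 of \citet{WWZ25}. Part~(ii) is new to our knowledge. Our surrogate regret bound grows as the $4/3$ power of the Lipschitz constant, whereas the bound they use grows as its square. This is what permits a quartic $\Phi$.

\section{Conclusion and Future Work}

Both full-information theorems of \citet{WWZ25} follow from one potential inequality, which also improves the CCV for strongly convex losses. We have not treated their bandit extensions, for which \citet{Sarkar26} argue that a different surrogate is needed. We also leave open whether the factor $\log T$ in Theorem~\ref{thm:main} can be avoided. In our proof it enters only through the crude bound $\Reg_T(u)\ge-GDT$.

\begin{thebibliography}{99}\small

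\bibitem[Aggarwal(2026)]{Agg26}
V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Garber and Kretzu(2021)]{GK21}
D.~Garber and B.~Kretzu. Revisiting projection-free online learning: the strongly convex case. In \emph{AISTATS}, 2021. arXiv:2010.07572.

\bibitem[Garber and Kretzu(2024)]{GK24}
D.~Garber and B.~Kretzu. Projection-free online convex optimization with time-varying constraints. In \emph{ICML}, 2024. arXiv:2402.08799.

\bibitem[Hazan(2016)]{Hazan16}
E.~Hazan. Introduction to online convex optimization. \emph{Foundations and Trends in Optimization}, 2:157--325, 2016.

\bibitem[Hazan and Kale(2012)]{HK12}
E.~Hazan and S.~Kale. Projection-free online learning. In \emph{ICML}, 2012. arXiv:1206.4657.

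\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem[Neely(2010)]{Neely10}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem[Sarkar et~al.(2026)]{Sarkar26}
D.~Sarkar, A.~Chakrabartty, S.~Supantha, P.~Dey and A.~Sinha. Projection-free algorithms for online convex optimization with adversarial constraints. In \emph{AISTATS}, 2026. arXiv:2501.16919.

\bibitem[Sinha and Vaze(2024)]{SV24}
A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.

\bibitem[Sinha(2026)]{Sinha26}
M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

\bibitem[Wan and Zhang(2021)]{WZ21}
Y.~Wan and L.~Zhang. Projection-free online learning over strongly convex sets. In \emph{AAAI}, 2021.

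\bibitem[Wang et~al.(2025)]{WWZ25}
Y.~Wang, Y.~Wan and L.~Zhang. Revisiting projection-free online learning with time-varying constraints. In \emph{AAAI}, 2025. arXiv:2501.16046.

\bibitem[Weibel et~al.(2026a)]{WGKT26a}
J.~Weibel, P.~Gaillard, W.~M. Koolen and A.~Taylor. Optimized projection-free algorithms for online learning: construction and worst-case analysis. In \emph{AISTATS}, 2026. arXiv:2506.05855.

\bibitem[Weibel et~al.(2026b)]{WGKT26b}
J.~Weibel, P.~Gaillard, W.~M. Koolen and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

\end{thebibliography}

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm1}

Write $\Reg'_T=\sum_{t=1}^T[\tf_t(x_t)-\tf_t(u)]$. We use two lemmas, both proved in Appendix~\ref{app:lemmas}. The first is the reduction of \citet{SV24}.

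\begin{lemma}\label{lem:reduction}
If $u$ is feasible, then $\gamma\beta\,\Reg_T(u)+\Phi(\beta Q_T)\le\Reg'_T$.
\end{lemma}

The second bounds the regret of Frank--Wolfe steps on a changing quadratic.

\begin{lemma}\label{lem:potential}
For $0\le t\le n$, let $F_t(x)$ be $\lambda_t\|x\|^2$ plus an affine function, with $\lambda_t\ge0$. Let $x_1,\dots,x_{n+1}\in\K$, where $x_1$ minimizes $F_0$ on $\K$, and let $w_0,\dots,w_n\in[0,1]$. Suppose that for $1\le t\le n$, the function $\ell_t=F_t-F_{t-1}$ is $L$-Lipschitz on $\K$ and
\[
F_t(x_{t+1})\le F_t\bigl(x_t+\sigma_t(v_t-x_t)\bigr),
\qquad
(1-\sigma_t)w_t\le w_{t-1},
\]
where $v_t\in\argmin_{v\in\K}\langle\nabla F_t(x_t),v\rangle$ and $\sigma_t\in[0,1]$. Then there are $r_1,\dots,r_n\in[0,D]$ such that, for every $u\in\K$,
\begin{equation}\label{eq:key}
\sum_{t=1}^n\bigl[\ell_t(x_t)-\ell_t(u)\bigr]
\le F_0(u)-F_0(x_1)+\sum_{t=1}^n\Bigl[2Lr_t+w_t\sigma_t\lambda_t\bigl(\sigma_tD^2-r_t^2\bigr)\Bigr].
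\end{equation}
\end{lemma}

Consider the rounds that use the estimate $\tG_k$, if there are any, and renumber them $1,\dots,n$. In these rounds $\|\nabla\tf_t(x_t)\|\le\tG_k$. We apply Lemma~\ref{lem:potential} with $F_0(x)=\|x-x_1\|^2$, $\lambda_t=1$ and
\[
\ell_t(x)=\eta_k\langle\nabla\tf_t(x_t),x\rangle,\qquad
L=\frac{D}{2T^{3/4}},\qquad
w_0=0,\qquad w_t=\frac1{4\sigma_t\sqrt T}.
\]
The weights are admissible because $1/\sigma_t=\max\{1,\sqrt t/2\}$ starts at $1$, grows by at most $1$ per round and never exceeds $\sqrt T$. Since $2Lr-ar^2\le L^2/a$ for $a>0$, the $t$-th summand on the right of \eqref{eq:key} is at most
\[
4\sqrt T L^2+\frac{\sigma_tD^2}{4\sqrt T}=\frac{D^2}T+\frac{\sigma_tD^2}{4\sqrt T}.
\]
As $F_0(u)\le D^2$, $n\le T$ and $\sum_t\sigma_t\le4\sqrt T$, the right side of \eqref{eq:key} is at most $3D^2$. By convexity of $\tf_t$, these rounds therefore contribute at most $3D^2/\eta_k=6\tG_kDT^{3/4}$ to $\Reg'_T$.

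Let $\tG_N$ be the last estimate. Either $N=1$ or $\tG_{N-1}<L_T$, so the geometric sum $\sum_{k\le N}\tG_k$ is at most $1+4L_T$. Put $Z=\exp\bigl(\beta Q_T/(2T^{3/4})\bigr)$, so that $\Phi(\beta Q_T)=Z-1$ and $L_T=\bigl(1+Z/(2T^{3/4})\bigr)/(64D)$. Lemma~\ref{lem:reduction} gives
\begin{equation}\label{eq:final}
\beta\,\Reg_T(u)+Z-1\le6DT^{3/4}(1+4L_T)=\Bigl(6D+\frac38\Bigr)T^{3/4}+\frac3{16}Z.
\end{equation}
Hence
\[
\beta\,\Reg_T(u)+\frac{13}{16}Z\le(6D+2)T^{3/4}.
\]
Since $Z>0$, this proves the regret bound. Since $\beta\,\Reg_T(u)\ge-\beta GDT=-T/64$, it also gives $Z\le(8D+3)T$. Taking logarithms proves the CCV bound. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

Put $z=\beta Q_T$. The functions in \eqref{eq:scF} have $F_0=0$ and $\lambda_t=\mu t$. Their increments $\ell_t$ are Lipschitz on $\K$ with constant
\[
L=L_T+2\mu D=\beta G\bigl(1+\Phi'(z)\bigr).
\]
Since $\tf_t$ is $2\mu$-strongly convex, $\tf_t(x_t)-\tf_t(u)\le\ell_t(x_t)-\ell_t(u)$.

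The line search does at least as well as any step size, so we may choose the $\sigma_t$ in Lemma~\ref{lem:potential} in hindsight. We take
\[
w_t=1,\qquad
\sigma_t=\min\bigl\{1,(\kappa/t)^{2/3}\bigr\},\qquad
\kappa=\frac L{\mu D}=\rho\bigl(1+\Phi'(z)\bigr).
\]
If $t>\kappa$, the $t$-th summand on the right of \eqref{eq:key} is at most
\[
\frac{L^2}{\sigma_t\lambda_t}+\sigma_t^2\lambda_tD^2=2LD(\kappa/t)^{1/3}.
\]
If $t\le\kappa$, then $\sigma_t=1$ and $\lambda_t(D+r_t)\le2L$, so the summand is at most
\[
2Lr_t+2L(D-r_t)=2LD\le2LD(\kappa/t)^{1/3}.
\]
Using $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$ and Lemma~\ref{lem:reduction}, we get
\[
\gamma\beta\,\Reg_T(u)+\Phi(z)\le3LD\kappa^{1/3}T^{2/3}=3c\rho^{1/3}\bigl(1+\Phi'(z)\bigr)^{4/3}.
\]

In both cases, the right side is at most $C+\Phi(z)/2$, with $C$ depending only on $c$ and $\rho$. In case~(i), this holds because $(2+2z)^{4/3}=o(z^2)$ as $z\to\infty$. In case~(ii), it holds because $3c\rho^{1/3}=1/18$ and $(1+4z^3)^{4/3}\le9(1+z^4)$. Thus
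\[
\gamma\beta\,\Reg_T(u)+\Phi(z)/2\le C,
\]
and so $\Reg_T(u)\le C/(\gamma\beta)=\cO(T^{2/3})$. Since $\gamma\beta\,\Reg_T(u)\ge-cT^{1/3}$, we also have $\Phi(z)=\cO(T^{1/3})$. Therefore $Q_T=z/\beta$ is $\cO(T^{2/3+1/6})$ in case~(i) and $\cO(T^{2/3+1/12})$ in case~(ii). \qed

\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Since $g_t^+(u)=0$ and $\Phi$ is convex,
\begin{align*}
\tf_t(x_t)-\tf_t(u)
&=\gamma\beta\bigl[f_t(x_t)-f_t(u)\bigr]+\Phi'(\beta Q_t)(\beta Q_t-\beta Q_{t-1})\\
&\ge\gamma\beta\bigl[f_t(x_t)-f_t(u)\bigr]+\Phi(\beta Q_t)-\Phi(\beta Q_{t-1}).
\end{align*}
Sum over $t$ and use $\Phi(0)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Let $p_t$ minimize $F_t$ on $\K$. Put $r_t=\|x_t-p_t\|$ and $E_t(x)=F_t(x)-F_t(p_t)$, which is non-negative on $\K$.

First, $F_{t-1}(p_t)\ge F_{t-1}(p_{t-1})$, as in the be-the-leader argument \citep{KV05}. Together with $\ell_t(p_t)\ge\ell_t(x_t)-Lr_t$, this gives
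\begin{equation}\label{eq:loss}
E_t(x)\le E_{t-1}(x)+\ell_t(x)-\ell_t(x_t)+Lr_t\qquad\text{for all }x\in\K.
\end{equation}

Second, $F_t(y)=F_t(x_t)+\langle\nabla F_t(x_t),y-x_t\rangle+\lambda_t\|y-x_t\|^2$ for every $y$. We use this identity at $y=x_t+\sigma_t(v_t-x_t)$, then the optimality of $v_t$, and then the identity at $y=p_t$:
\begin{equation}\label{eq:step}
\begin{split}
E_t(x_{t+1})&\le E_t(x_t)+\sigma_t\langle\nabla F_t(x_t),p_t-x_t\rangle+\sigma_t^2\lambda_tD^2\\
&=(1-\sigma_t)E_t(x_t)+\sigma_t\lambda_t\bigl(\sigma_tD^2-r_t^2\bigr).
\end{split}
\end{equation}
This is the usual estimate for a step of the method of \citet{FW56}, with the term in $r_t^2$ kept.

Now let $P_t=E_t(u)+w_tE_t(x_{t+1})$. By \eqref{eq:step} and $(1-\sigma_t)w_t\le w_{t-1}$, and then by \eqref{eq:loss} at $x=u$ and at $x=x_t$,
\begin{align*}
P_t&\le E_t(u)+w_{t-1}E_t(x_t)+w_t\sigma_t\lambda_t\bigl(\sigma_tD^2-r_t^2\bigr)\\
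&\le P_{t-1}-\bigl[\ell_t(x_t)-\ell_t(u)\bigr]+(1+w_{t-1})Lr_t+w_t\sigma_t\lambda_t\bigl(\sigma_tD^2-r_t^2\bigr).
\end{align*}
Sum over $t$, and use $w_{t-1}\le1$, $P_n\ge0$ and $P_0=F_0(u)-F_0(x_1)$. \qed

\end{document}
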